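\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{Almost-Hermitian Random Matrices without Independence:\\
Least Number Variance and the Threshold for Freezing the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $J=H+ivA$, where $H$ is an $N\times N$ GUE matrix and the Hermitian matrix $A$ may depend on $H$ in any way, subject to $\av{\Tr A^2}\le N$. Consider the variance of the number of eigenvalues in a vertical strip $L$ mean spacings wide, averaged over positions in a short fixed bulk interval. For small $v$, and $L$ up to a small multiple of $N$, we prove that it is at least $\pi^{-2}\ln_+[L/(1+N^2v^2)]-O(1)$. We construct a pair in which $A$ is also exactly GUE and which attains this bound, up to $O(1)$, for all these $L$ at once. With two GUE marginals one can also pin $M$ consecutive bulk eigenvalues to their classical positions with probability tending to one, if $1\ll M\ll N^2v^2$ and $M/N$ is small. Finally, under the sole constraint $\|A\|\le1$, the whole spectrum can be made nonrandom, apart from the shift $N^{-1}\Tr H$, with probability tending to one if and only if $v\sqrt N\to\infty$. The threshold for freezing is therefore the scale of weak non-Hermiticity.
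\end{abstract}
\maketitle

Random matrices with a small anti-Hermitian part serve as models of resonances in open chaotic systems \cite{FS} and of directed motion in disordered media \cite{Efet}. They also connect the two classical kinds of eigenvalue statistics, that of Wigner and Dyson on the line and that of Ginibre in the plane.

The basic results are due to Fyodorov, Khoruzhenko and Sommers \cite{FKS}. They took $J=H+ivA$, with $H$ and $A$ drawn independently from the Gaussian Unitary Ensemble (GUE), and found all bulk correlation functions in the regime of weak non-Hermiticity, $v\asymp N^{-1/2}$. One consequence concerns the number of eigenvalues in a vertical strip $L$ mean spacings wide. For large $L$ its variance still grows as $\pi^{-2}\ln L$, as in the Hermitian law of Dyson and Mehta \cite{DM}. They proposed that their results hold for a much wider class of matrices $H+ivA$. Universality of their kernel has since been proved for ensembles with a trace constraint \cite{ACV} and for independent Wigner matrices with smooth entry distributions \cite{Osman}; see \cite{AB} for related Coulomb gases. For the Gaussian ensemble, the spacings of the real parts \cite{BL} and the mesoscopic fluctuations \cite{MAD} have also been determined.

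In these works the joint law of $H$ and $A$ has a special form or contains an independent Gaussian component. The results of \cite{OW} concern deterministic perturbations of low rank. This leaves open which part of the picture is forced by the Hermitian part alone, and which part relies on independence. For an arbitrary $A$ the standard tool is Kahan's inequality \cite{Kahan}, which bounds the sum of the squared displacements of the eigenvalues by $2v^2\Tr A^2$. It lets a typical eigenvalue move by about $Nv$ spacings, so it says nothing about a logarithmic variance once $Nv\gg\sqrt{\ln N}$.

Here we allow every dependence between $H$ and $A$, and find the least possible position-averaged number variance up to an additive constant. Level fluctuations can be suppressed over $(Nv)^2$ spacings and no further. The extremal example has the same two GUE marginals as the model of \cite{FKS}. At weak non-Hermiticity the length $(Nv)^2$ becomes comparable to $N$, and we show that this is the scale at which the spectrum can first be frozen altogether. The lower bound comes from Ky Fan's majorization of the real parts \cite{Fan}. The examples start from its converse, due to Amir-Mo\'ez and Horn and to Mirsky \cite{AH}, and use a consequence \cite{OZ} of the solution of the Kadison--Singer problem \cite{MSS}.

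To set up the model, let $H$ have density proportional to $\exp(-\frac N2\Tr H^2)$, and put $\nu(t)=\frac1{2\pi}\sqrt{4-t^2}$ and $F(t)=\int_{-2}^t\nu$. Angular brackets denote expectation, $\|\xi\|_p=\av{|\xi|^p}^{1/p}$, the norm without a subscript is the operator norm, and $\ln_+u=\max(0,\ln u)$. We call $(H,A)$ an \emph{admissible pair} if $A$ is a Hermitian random matrix on the same probability space with $\av{\Tr A^2}\le N$. We call it a \emph{GUE pair} if $A$ has the same law as $H$. Every GUE pair is admissible.

Fix $E\in(-2,2)$ and a number $b>0$ that is small enough in terms of $E$. Write $I_k=[E-kb,E+kb]$; in particular $I_6\subset(-2,2)$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $E$ and $b$, and $N$ exceeds a constant of the same kind. Let $Z_j=X_j+iY_j$ be the eigenvalues of $J=H+ivA$, with multiplicity, and let $n_J(t)=\#\{j:X_j\le t\}$. Since $A$ could be tailored to one particular strip, we average the number variance over the position of the strip:
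\begin{equation}\label{def}
\Sigma(L)=\frac1{2b}\int_{I_1}\operatorname{Var}\big[n_J(t+\ell)-n_J(t)\big]\,dt,
\qquad \ell=\frac{L}{N\nu(E)}\in(0,b].
\end{equation}

\medskip
\noindent(I) \emph{Let $0<v\le b/4$. Every admissible pair satisfies}
\begin{equation}\label{lower}
\Sigma(L)\ge\frac1{\pi^2}\ln_+\frac{L}{1+N^2v^2}-C,\qquad 0<L\le bN\nu(E).
\end{equation}
\emph{There is a GUE pair which satisfies, for all these $L$,}
\begin{equation}\label{upper}
\Sigma(L)\le\frac1{\pi^2}\ln_+\frac{L}{1+N^2v^2}+C .
\end{equation}
\emph{This pair is invariant under simultaneous unitary conjugation, the spectra of $H$ and $A$ are independent, and the entries of $H$ are uncorrelated with those of $A$.}
\medskip

The derivation begins with an exact relation. Let $\lambda_j$ be the eigenvalues of $H$, let $n(t)=\#\{j:\lambda_j\le t\}$, and put
\begin{equation}\label{VU}
V(t)=\sum_j(t-\lambda_j)_+,\qquad U(t)=V(t)-\sum_j(t-X_j)_+ .
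\end{equation}
Then $V'=n$, $U'=n-n_J$, and
\begin{equation}\label{budget}
U\ge0,\qquad 2\int_{\mathbb R}U\,dt=v^2\Tr A^2-\sum_jY_j^2 .
\end{equation}
Indeed, in an orthonormal basis that makes $J$ triangular, the $X_j$ are the diagonal entries of $H$. Jensen's inequality gives $U\ge0$, and equality of the traces shows that $U$ has compact support. Two integrations by parts give $2\int U=\sum\lambda_j^2-\sum X_j^2$. It remains to use $\operatorname{Re}\Tr J^2=\Tr H^2-v^2\Tr A^2$.

Equation (\ref{budget}) suggests the relevant scale. To cancel an oscillation of $n$ with unit amplitude and wavelength $\eta$, the function $U$ must have size $\eta$, while its mean integral is at most $Nv^2/2$. We therefore define
\begin{equation}\label{eta}
\eta=\min\Big(b,\frac{1+N^2v^2}{N}\Big).
\end{equation}
The logarithm in (I) equals $\ln_+(\ell/\eta)+O(1)$.

We need some standard information on the GUE (compare \cite{DM,Sosh}), whose derivation we recall to secure uniformity. Put $\bar n=\av n$ and $h=n-\bar n$. Uniformly on compact subsets of $(-2,2)$,
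\begin{equation}\label{log}
\bar n'(t)=N\nu(t)+O(1),\qquad
\av{(h(t)-h(s))^2}=\pi^{-2}\ln_+(N|t-s|)+O(1).
\end{equation}
Also, for a signed measure $\sigma$ of total variation $|\sigma|$,
\begin{equation}\label{four}
\Big\|\int h\,d\sigma\Big\|_4\le C\Big\|\int h\,d\sigma\Big\|_2+C|\sigma| .
\end{equation}

Let $K$ be the GUE projection kernel. The Christoffel--Darboux formula gives $\iint(y-y')^2K(y,y')^2=2$. With the Plancherel--Rotach asymptotics \cite{Szego} it gives, in the bulk, $K(y,y)=N\nu(y)+O(1)$ and
\[
\pi(y-y')K(y,y')=\sin\big(\pi N[F(y)-F(y')]\big)+O(|y-y'|+N^{-1}).
\]
The variance in (\ref{log}) is the integral of $K^2$ over $y\in[s,t]$, $y'\notin[s,t]$. Pairs with $|y-y'|\le1/N$, or with $|y-y'|$ larger than a small constant $c$, contribute $O(1)$. For the other pairs write $\sin^2\theta=(1-\cos2\theta)/2$. Integration by parts in $y'$ bounds the cosine term by $CN^{-1}(d+N^{-1})^{-2}$, where $d$ is the distance from $y$ to $\{s,t\}$, so it contributes $O(1)$. The error term does the same. What remains is $\pi^{-2}\int_{1/N}^c\min(u,|t-s|)u^{-2}du$, which proves (\ref{log}).

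For (\ref{four}), note that $\int h\,d\sigma$ is a centred linear statistic with a test function $|f|\le|\sigma|$. Its variance is the squared Hilbert--Schmidt norm of $(1-K)fK$. Its fourth cumulant is a fixed combination of traces $\Tr(Kf^{m_1}\cdots Kf^{m_r})$ with $\sum m_k=4$, whose coefficients sum to zero \cite{Sosh}. Inserting $K+(1-K)$ between the factors $f$ shows that each trace differs from $\Tr(Kf)^4$ by at most $C|\sigma|^2$ times the variance. This gives (\ref{four}).

Next we smooth $h$ on the scale $\eta$. Let $\phi_\eta(u)=\eta^{-1}(1-|u|/\eta)_+$ and $h_\eta=h*\phi_\eta$. If $\sigma$ has total mass zero, the variance of $\int h\,d\sigma$ equals $-\frac12\iint\av{(h(t)-h(s))^2}\,d\sigma\,d\sigma$. Since $N\eta\ge1$, Eq.~(\ref{log}) yields
\begin{equation}\label{smooth}
\av{(h_\eta(t)-h_\eta(s))^2}=\pi^{-2}\ln_+(|t-s|/\eta)+O(1),\qquad s,t\in I_5 .
\end{equation}
In the same double integral we may subtract the constant $\pi^{-2}\ln_+(Nu)$, and
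$|\ln_+(N|t-s|)-\ln_+(Nu)|\le|\ln(|t-s|/u)|$. Together with (\ref{four}) this shows that, for every $u>0$,
\begin{equation}\label{atom}
\Big\|\int h\varphi\Big\|_4\le C
\end{equation}
whenever $\int\varphi=0$, $|\varphi|\le3/u$, and $\varphi$ is supported in a subinterval of $I_6$ of length $2u$. Let $W$ be the difference between a primitive of $h$ and its convolution with $\phi_\eta$. Thus $W$ is the convolution of $h$ with an odd function, bounded by $1/2$ and supported in $[-\eta,\eta]$. By (\ref{atom}), on $I_5$,
\begin{equation}\label{W}
W'=h-h_\eta,\qquad \|W(t)\|_4\le C\eta,\qquad \|h_\eta'(t)\|_4\le C/\eta .
\end{equation}
We shall also use
\begin{equation}\label{S}
S(t):=\sup_{s\in I_5}\Big(|h_\eta(s)-h_\eta(t)|-\frac{|s-t|}{\eta}\Big),
\qquad \|S(t)\|_2\le C\quad(t\in I_5).
\end{equation}
To prove this, let $S_k$ be the supremum of $|h_\eta(s)-h_\eta(t)|$ over $s\in I_5$ with $k\eta\le|s-t|\le(k+1)\eta$. Equations (\ref{four}) and (\ref{smooth}) at the inner endpoints, and the bound on $h_\eta'$, give $\av{S_k^4}\le C\ln^2(2+k)$. Now use $S^2\le S_0^2+\sum_{k\ge1}S_k^4/k^2$.

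We can now prove the lower bound. If $\eta=b$ there is nothing to prove, so assume $\eta\ge Nv^2$. Write $\Delta f(t)=f(t+\ell)-f(t)$, and put
\[
\zeta=\Delta(n_J-\av{n_J}),\qquad \xi=\Delta h_\eta,\qquad R=W-U+\av U .
\]
Then $\zeta=\xi+\Delta R'$. Let $\tau$ be a Lipschitz function vanishing at the ends of $I_1$. From $\zeta^2\ge2\zeta\tau-\tau^2$ and an integration by parts,
\begin{equation}\label{dual}
\int_{I_1}\zeta^2\ \ge\ \int_{I_1}\xi^2-\int_{I_1}(\xi-\tau)^2-2\sup|\tau'|\int_{I_1}|\Delta R| .
\end{equation}
By (\ref{budget}) and (\ref{W}), the mean of $\int_{I_1}|\Delta R|$ is at most $C\eta$. In view of (\ref{smooth}), it suffices to find a random $\tau$ with $|\tau'|\le2/\eta$ and $\av{\int_{I_1}(\xi-\tau)^2}\le C$.

The function $\tau_0(t)=\inf_{s\in I_1}[\xi(s)+2|s-t|/\eta]$ has the required Lipschitz constant, and $0\le\xi(t)-\tau_0(t)\le S(t)+S(t+\ell)$. Let $d(t)$ be the distance to the ends of $I_1$, and let $\tau$ be $\tau_0$ truncated to the range $[-d/\eta,d/\eta]$. Then $|\tau'|\le2/\eta$ and
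\[
|\xi-\tau|\le S(t)+S(t+\ell)+(|\xi|-d/\eta)_+ .
\]
The mean square of the last term is at most $\min(\av{\xi^2},\av{\xi^4}\eta^2/d^2)$. Its integral is at most $C\eta\ln^2(2+b/\eta)\le C$. With (\ref{S}) this proves (\ref{lower}).

For the examples we must move eigenvalues while controlling the operator norm of the perturbation. We use two known facts. By the Schur--Horn theorem \cite{Horn}, a real vector is the diagonal of a Hermitian matrix with given eigenvalues if and only if it is majorized by them. For increasing sequences this means that its partial sums are at least those of the eigenvalues, with equal totals. By a theorem of Oswald and Zhou \cite{OZ}, suggested by Kashin, the basis can be reordered so that the strictly upper triangular part $T_+$ of a given Hermitian matrix $T$ satisfies $\|T_+\|\le C_*\|T\|$. Here $C_*\ge1$ is absolute. Put $C_0=16C_*$. The auxiliary statement we need is the following.

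\medskip
\noindent($*$) \emph{Let $t_m=t_0+3m\delta$, $0\le m\le p$, and let $\lambda_1\le\dots\le\lambda_r$ lie in $[t_0,t_p]$. Let $X_1\le\dots\le X_r$ have the same sum, with $U\ge0$ in (\ref{VU}). Suppose that, for $0<m<p$, each of the intervals}
\begin{equation}\label{flank}
[t_m-\delta,t_m-\delta/2],\qquad[t_m+\delta/2,t_m+\delta]
\end{equation}
\emph{contains at least $2U(t_m)/\delta$ of the $\lambda_j$. Then $|X_j-\lambda_j|\le5\delta$. For any real $Y_j$ there is a Hermitian $\Gamma$ with $\|\Gamma\|\le C_0\delta+\max|Y_j|$ such that $\diag\lambda+i\Gamma$ has the eigenvalues $X_j+iY_j$.}
\medskip

To see this, let $\Lambda(k)$ and $\Xi(k)$ be the partial sums of the $\lambda_j$ and of the $X_j$. Since $\Lambda(k)=\max_t[kt-V(t)]$, and similarly for $\Xi$, we have $\Lambda\le\Xi$. For $0<m<p$ the linear function
\[
\Theta_m(k)=kt_m-V(t_m)+U(t_m)
\]
lies below $\Xi$ and touches it at $k_m=\#\{j:X_j\le t_m\}$. Set $k_0=0$ and $k_p=r$. The sequence $\Theta=\max(\Lambda,\Theta_1,\dots,\Theta_{p-1})$ is convex and lies between $\Lambda$ and $\Xi$. Let $u_j=\Theta(j)-\Theta(j-1)$.

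Put $k_m^-=\#\{j:\lambda_j<t_m-\delta\}$ and $k_m^+=\#\{j:\lambda_j\le t_m+\delta\}$. The quantity $V(t_m)-kt_m+\Lambda(k)$ is the sum of $|\lambda_j-t_m|$ over the indices between $k$ and $n(t_m)$. By hypothesis it is at least $U(t_m)$ if $k\le k_m^-$ or $k\ge k_m^+$. Hence $\Theta=\Lambda$ outside the disjoint ranges $k_m^-<k<k_m^+$. So $u$ is majorized by $\lambda$ on each block $k_m^-<j\le k_m^+$, and equals $\lambda$ elsewhere. Rotating within these blocks gives a Hermitian $H'$ with eigenvalues $\lambda$ and diagonal $u$. Each block has its spectrum within $\delta$ of $t_m$, so $\|H'-\diag u\|\le2\delta$ and $|u_j-\lambda_j|\le2\delta$.

Now use the blocks $k_m<j\le k_{m+1}$. Since $\Theta=\Xi$ at every $k_m$, the vector $X$ is majorized by $u$ on each of them. It is therefore majorized by the eigenvalues of the corresponding principal submatrix of $H'$. Rotating within these blocks gives $H''$ with diagonal $X$. On the $m$th block both $X_j$ and $u_j$ lie in $[t_m,t_{m+1}]$, the latter because $\Theta_m$ supports $\Theta$ at $k_m$. Thus $|X_j-\lambda_j|\le5\delta$. The matrix equal to $t_m$ on the $m$th block commutes with the second rotation, and is within $5\delta$ of $H'$ and within $3\delta$ of $\diag X$. Hence $T=H''-\diag X$ has norm at most $8\delta$. After reordering the basis, the triangular matrix $\diag(X_j+iY_j)+2T_+$ has Hermitian part $H''$. Its anti-Hermitian part has norm at most $16C_*\delta+\max|Y_j|$. This proves ($*$).

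We apply ($*$) to GUE eigenvalues as follows. Choose nonrandom nodes $t_m$ with $[t_0,t_p]\subset I_4$ and $C_0\delta\le v/16$, and a number $B>0$. Suppose that we are given a convex function $\Phi$ with integer slopes, depending on the $\lambda_j$, such that
\begin{equation}\label{tube}
V-2B\le\Phi\le V\quad\text{on }[t_0,t_p].
\end{equation}
Call $t_m$ \emph{good} if $0<m<p$ and both intervals (\ref{flank}) contain at least $4B/\delta$ eigenvalues, and \emph{bad} otherwise. On $[t_0,t_p]$ let $\Psi$ be the maximum of $\Phi$ and the tangents to $V$ at the bad nodes. Elsewhere put $\Psi=V$. The end nodes are bad, so $\Psi$ is convex on the whole line, with integer slopes. Thus $\Psi=\sum_j(t-X_j)_+$ for points $X_j$ that differ from the $\lambda_j$ only inside $[t_0,t_p]$.

The difference $V-\Psi$ lies in $[0,2B]$ and vanishes at bad nodes, so ($*$) applies to the $r$ eigenvalues in this interval. Call their diagonal matrix $H_1$. For any $|Y_j|\le v/16$ we obtain $\Gamma_1$ with $\|\Gamma_1\|\le v/8$ such that $H_1+i\Gamma_1$ has the eigenvalues $X_j+iY_j$. Moreover, for $s\in[t_0,t_p]$,
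\begin{gather}
|\Psi'(s)-n(s)|\le n(s+5\delta)-n(s-5\delta),\label{crude}\\
\Psi=\Phi\ \text{near $s$, if no bad node is within $5\delta$ of $s$.}\label{same}
\end{gather}
The first assertion follows from $|X_j-\lambda_j|\le5\delta$. For the second, there is a good node at distance between $2\delta$ and $5\delta$ on each side of $s$. Between $s$ and any bad node there are then at least $4B/\delta$ eigenvalues at distance at least $\delta$ from $s$. The tangent at that bad node is therefore at most $V(s)-4B<\Phi(s)$ at $s$.

The next step completes $H_1+i\Gamma_1$ to a GUE pair without adding eigenvalues to the strip over $[t_0,t_p]$. Let $G$ be an $r\times r$ Hermitian matrix. Suppose that to each eigenvalue $a$ of $G$ we attach three real numbers which carry a probability distribution of mean $a$ and variance $v^2$. Let $D$ be the diagonal matrix of the three numbers and $e$ the vector of square roots of the probabilities. Then $e$ and $(D-a)e/v$ are orthonormal. In an orthonormal basis beginning with them, the first column of $D$ is $(a,v,0)^T$. Take the direct sum over $a$ and conjugate by a block diagonal unitary. For any $|\theta|=1$ we obtain a Hermitian matrix
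\begin{equation}\label{dil}
\begin{pmatrix}G&\bar\theta v\,1_r&0\\ \theta v\,1_r&*&*\\0&*&*\end{pmatrix}
\end{equation}
whose eigenvalues are the $3r$ attached numbers.

Let $\mu_j$ be a GUE spectrum independent of the $\lambda_j$. We need at least $r$ of the $\lambda_j$ on each side of $I_6$, and at least $r$ of the $\mu_j$ in each of $[-\frac74,-\frac54]$, $[-\frac18,\frac18]$ and $[\frac54,\frac74]$. This is the reason for taking $b$ small: the expected counts in suitable compact bulk intervals then exceed that in $I_4$ by $cN$. By (\ref{log}) and (\ref{four}) the requirement fails with probability $O(N^{-3})$.

To an eigenvalue $a$ of $H_1$ attach $a$ itself and one unused $\lambda_j$ from each side of $I_6$. Among the distributions on this triple with mean $a$, one has variance zero and another has variance at least $4b^2$. A mixture has variance $v^2$. To an eigenvalue $a$ of $\Gamma_1$ attach $v\mu_-,v\mu_0,v\mu_+$, with one unused $\mu_j$ from each of the three intervals. The distribution with mean $a$ on the outer points has variance at least $(9v/8)^2$. The one on the middle point and a suitable outer point has variance at most $(v/4)(15v/8)$. Again a mixture has variance $v^2$.

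Form (\ref{dil}) with $G=H_1$, $\theta=1$, and with $G=\Gamma_1$, $\theta=i$, and call the results $\tilde H$ and $\tilde\Gamma$. Since $v+i(iv)=0$,
\begin{equation}\label{tri}
\tilde H+i\tilde\Gamma=\begin{pmatrix}H_1+i\Gamma_1&*\\0&H_2+i\Gamma_2\end{pmatrix}.
\end{equation}
Weyl's inequality in each $3\times3$ summand places the eigenvalues of $H_2$ within $v$ of the $\lambda_j$ chosen outside $I_6$. Since $\|\Gamma_2\|\le2v$ and $3v<b$, the eigenvalues of $H_2+i\Gamma_2$ have real parts outside $I_5$.

Define $H$ and $vA$ as the direct sums of $\tilde H$ and $\tilde\Gamma$ with the diagonal matrices of the unused $\lambda_j$ and $v\mu_j$. On the exceptional event take $H=\diag\lambda$ and $A=\diag\mu$. The conditions on the matrices are semialgebraic, so all choices can be made measurably. Finally, conjugate both matrices by one independent Haar unitary. Each is then unitarily invariant and has a GUE spectrum, so we have a GUE pair with independent spectra. Outside an event of probability $O(N^{-3})$, the eigenvalues of $J$ in the strip over $[t_0,t_p]$ are the prescribed ones. Multiplying $A$ by an independent fair sign leaves their real parts unchanged and makes the entries of $H$ and $A$ uncorrelated.

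To obtain (\ref{upper}) it remains to choose $\Phi$. Put $\kappa=Nv$. If $\kappa$ is below a large constant, take commuting $H$ and $A$ with independent spectra and use (\ref{log}). Otherwise take $[t_0,t_p]=I_4$, with $v/32\le C_0\delta\le v/16$, and $B=c\eta$. Since $\eta\le2Nv^2$, we can choose $c$ so that the mean counts in (\ref{flank}) are at least $8B/\delta$. By (\ref{log}) and (\ref{four}), an interior node is then bad with probability at most
\begin{equation}\label{bad}
C(N\delta)^{-4}\ln^2(2+N\delta)\le C\kappa^{-4}\ln^2\kappa .
\end{equation}

We would like $\Phi'$ to be $\bar n+h_\eta$, but the constraint (\ref{tube}) can fail where $h$ is atypical. We handle such places by a dyadic stopping rule. For an interval $Q$ let $f_Q$ be the average of $f$ over $Q$, and put
\begin{equation}\label{omega}
\omega_Q(f)=\sup_{t\in Q}\Big|\int_{\min Q}^t(f-f_Q)\Big| .
\end{equation}
Expand $h-h_Q$ in Haar functions. The primitive of generation $k$ is bounded by $2^{-k}|Q|$ times the maximum of $2^k$ variables of the type (\ref{atom}). Hence, for $Q\subset I_4$,
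\begin{equation}\label{ombound}
\|\omega_Q(h)\|_4\le C|Q|\sum_{k\ge0}2^{-k}2^{k/4}\le C|Q| .
\end{equation}

Divide $I_4$ into equal intervals of length between $\eta/2$ and $\eta$. Keep bisecting any interval with $\omega_Q(h)>B$. The process stops because $h$ is bounded. Let $\tilde h=h_Q$ on each final interval $Q$. Then
\[
\Phi_0(t)=V(t)-B+\int_{t_0}^t(\tilde h-h)
\]
satisfies (\ref{tube}), and $\Phi_0'=\bar n+\tilde h$. Let $Q_0\supset Q_1\supset\cdots$ be the dyadic intervals containing $t$. Bisecting $Q_k$ changes the average by at most $2\omega_{Q_k}(h)/|Q_k|$, and happens only if $\omega_{Q_k}(h)>B$. Therefore (\ref{atom}) and (\ref{ombound}) give
\begin{equation}\label{stop}
\|\tilde h(t)-h_\eta(t)\|_2\le\|h_{Q_0}-h_\eta(t)\|_2+\sum_{k\ge0}\frac{2\|\omega_{Q_k}(h)\|_4^2}{B|Q_k|}\le C .
\end{equation}

Let $\Phi$ be the supremum of the linear functions with integer slope that lie below $\Phi_0$ on $I_4$. It satisfies (\ref{tube}), because $V-2B$ is a maximum of such functions. Let $\Phi_1$ be the greatest convex minorant of $\Phi_0$. For almost every $t$, the concave function $k\mapsto kt-\max_s[ks-\Phi_0(s)]$ is maximized over the reals at $\Phi_1'(t)$ and over the integers at $\Phi'(t)$. So $|\Phi'-\Phi_1'|\le1$.

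It is classical that $\Phi_1'$ is the $L^2(I_4)$ projection of $\Phi_0'$ onto the nondecreasing functions \cite{BBBB}. It is therefore at least as close as $\Phi_0'$ to the running maximum of $\bar n+h_\eta$. This running maximum exceeds $\bar n+h_\eta$ by at most $S$, because $\bar n'\ge1/\eta$ for large $\kappa$ and $N$. From (\ref{S}) and (\ref{stop}),
\[
\Big\langle\int_{I_4}(\Phi'-\bar n-h_\eta)^2\Big\rangle\le C .
\]

Now put $\epsilon=\Psi'-\bar n-h_\eta$ and let $s\in I_2$. By (\ref{same}) we may replace $\Psi'(s)$ by $\Phi'(s)$, except on an event whose probability is bounded as in (\ref{bad}). By (\ref{crude}), (\ref{log}) and (\ref{four}), $|\epsilon(s)|$ is always at most $C\kappa$ plus a variable whose $L^4$ norm is at most $C\sqrt{\ln\kappa}$. The exceptional event thus contributes at most $C\kappa^{-2}\ln^2\kappa$ to $\av{\epsilon(s)^2}$. Hence $\av{\int_{I_2}\epsilon^2}\le C$.

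A variance is at most the mean square deviation from $\Delta\bar n$, and counts never exceed $N$. With $\xi=\Delta h_\eta$ as before,
\[
2b\,\Sigma(L)\le\Big\langle\int_{I_1}(\xi+\Delta\epsilon)^2\Big\rangle+O(N^{-1})
\le\frac{2b}{\pi^2}\ln_+\frac\ell\eta+2\Big\langle\int_{I_1}\xi\,\Delta\epsilon\Big\rangle+C .
\]
The function $W-(V-\Psi)$ is a primitive of $\epsilon$, and its $L^2$ norm at each point is at most $C\eta$. Integrate the cross term by parts. By (\ref{W}) the resulting integral has mean $O(1)$. By (\ref{smooth}) the boundary terms have mean at most $C\eta\sqrt{\ln(2+b/\eta)}\le C$. This proves (\ref{upper}).

Equations (\ref{lower}) and (\ref{upper}) are the central result. For $v=O(1/N)$, no choice of $A$ lowers the Dyson--Mehta variance by more than a constant. For $v=N^{-\beta}$ with $\frac12<\beta<1$, the least variance in a macroscopic strip is $(2\beta-1)\pi^{-2}\ln N+O(1)$. Once $v\sqrt N$ is bounded below, the variance can be bounded for all $L$ in the range (\ref{def}). In particular, the logarithmic law of \cite{FKS} does not extend to all GUE pairs at weak non-Hermiticity, whereas an unbounded macroscopic variance is unavoidable whenever $v\sqrt N\to0$.

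The same construction can prescribe individual eigenvalues.

\medskip
\noindent(II) \emph{Let $0<v\le b/4$ and $0<w\le b$ depend on $N$, and put $Q=[E-4w,E+4w]$. Let $\mathcal Z$ be a nonrandom finite collection of points with $|\operatorname{Im}z|\le v/16$, and let $n_0$ be the counting function of their real parts. Suppose that}
\begin{equation}\label{cond}
w+\omega_Q(n_0-NF)=o\big(N\min(v,w)^2\big).
\end{equation}
\emph{Then there is a GUE pair for which, with probability tending to one, the eigenvalues of $J$ in the strip $|\operatorname{Re}z-E|\le w$ are exactly the points of $\mathcal Z$ in that strip. For $w=b$, no GUE pair and no nonrandom $\mathcal Z$ have this property unless $Nv^2\to\infty$.}
\medskip

For the construction take $[t_0,t_p]=Q$, with $C_0\delta$ between $\frac1{32}$ and $\frac1{16}$ of $\min(v,w)$, and $B=cN\delta^2$ with $c$ small. By (\ref{cond}), $N\delta\to\infty$ and the number of nodes is $o(N\delta)$. The first bound in (\ref{bad}) shows that all interior nodes are good with probability tending to one. Let $k$ be the integer nearest to $(n-n_0)_Q$, and put
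\[
\Phi(t)=V(t)-B-\int_{t_0}^t(n-n_0-k).
\]
This function has slope $n_0+k$. The integral is bounded by $\omega_Q(h)+\omega_Q(n_0-NF)+Cw$. By (\ref{ombound}) and (\ref{cond}) this is at most $B$ with probability tending to one, and then (\ref{tube}) holds. Otherwise use $\Phi=V$. Equation (\ref{same}) gives the required real parts in the strip, and we choose the $Y_j$ according to $\mathcal Z$, omitting the random sign.

For the converse take a smooth nonzero $f$ supported in $I_1$. By (\ref{budget}),
\[
\Big|\sum f(\lambda_j)-\sum f(X_j)\Big|=\Big|\int f''U\Big|\le Cv^2\Tr A^2 .
\]
For a GUE pair, $N^{-1}\Tr A^2\to1$ in probability. If $Nv^2$ were bounded along a subsequence, $\sum f(\lambda_j)$ would lie in a nonrandom interval of bounded length with probability tending to one. But after centring it has a nondegenerate Gaussian limit \cite{Joh}. This proves (II).

The classical positions $\gamma_j$, defined by $NF(\gamma_j)=j$, have $\omega_Q(n_0-NF)\le8w$. They satisfy (\ref{cond}) whenever $1\ll Nw\ll N^2v^2$. So, for any fixed positive value of $v\sqrt N$, two GUE matrices can produce a perfectly regular real spectrum near $E$ in place of the point process of \cite{FKS}.

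We turn to the whole spectrum, edges included. The real part of its centre of mass is always $N^{-1}\Tr H$, so we pass to $H^0=H-N^{-1}\Tr H$. We now require only $\|A\|\le1$. For a collection $\mathcal Z$ of $N$ complex numbers, let $q(\mathcal Z)$ be the probability that \emph{no} such Hermitian $A$ gives $H^0+ivA$ the spectrum $\mathcal Z$. Put $q_N=\inf_{\mathcal Z}q(\mathcal Z)$.

\medskip
\noindent(III) \emph{If $g=Nv^2>0$ is fixed, then}
\begin{equation}\label{freeze}
\operatorname{erfc}(g/4)\le\liminf_{N\to\infty}q_N\le\limsup_{N\to\infty}q_N\le Ce^{-cg^2},
\end{equation}
\emph{with absolute constants $c$ and $C$. The upper bound is achieved with real $\mathcal Z$.}
\medskip

Both sides of (\ref{freeze}) have a Gaussian decay in $g$. Since $q_N$ is nonincreasing in $v$, it follows that $q_N\to0$ if and only if $v\sqrt N\to\infty$.

For the lower bound in (\ref{freeze}), the identity $\operatorname{Re}\sum_{z\in\mathcal Z}z^2=\Tr(H^0)^2-v^2\Tr A^2$ confines $\Tr(H^0)^2$ to a nonrandom interval of length $g$. Now $N\Tr(H^0)^2$ is a $\chi^2$ variable with $N^2-1$ degrees of freedom. So $\Tr(H^0)^2$ is asymptotically Gaussian with variance $2$, and the interval has probability at most $\operatorname{erf}(g/4)+o(1)$.

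For the upper bound we may assume that $g$ is large. Let $\lambda_j,n,V,\Lambda$ now refer to $H^0$, and let $n_*,V_*,\Lambda_*$ refer to the points $\av{\lambda_j}$. By the Hoffman--Wielandt inequality, $\Lambda(k)-\Lambda(l)$ is a $\sqrt{|k-l|}$-Lipschitz function of $H$ in the Hilbert--Schmidt norm. It therefore deviates from its mean by more than $u$ with probability at most $2\exp(-Nu^2/2|k-l|)$. Apply this to all dyadic blocks of indices, with $u=c\rho(|k-l|/N)^{1/3}$. Every interval of indices is a union of such blocks, at most two of each length, and $\Lambda=\Lambda_*$ at $0$ and $N$. Hence, for any fixed $c_1>0$ and all $\rho\ge2$, with probability at least $1-Ce^{-c\rho^2}$,
\begin{equation}\label{holder}
|\Lambda(k)-\Lambda_*(k)|\le c_1\rho\,\big(\min(k,N-k)/N\big)^{1/3}\quad\text{for all }k.
\end{equation}

Eigenvalue rigidity \cite{EYY} says, in particular, that all eigenvalues of $H$ are within $N^{-5/8}$ of the $\gamma_j$, except with probability smaller than any power of $N$. Thus all $\av{\lambda_j}$ are within $N^{-3/5}$ of the $\gamma_j$, and so are all $\lambda_j$ with probability tending to one. We work on the intersection of this event with (\ref{holder}).

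Put $d(t)=2-|t|$ and $I=\{t:d(t)\ge N^{-1/2}\}$. For $t\in I$, both $k=n(t)$ and $k=n_*(t)$ satisfy $\min(k,N-k)\le CNd^{3/2}$. These are the maximizers in $V(t)=\max_k[kt-\Lambda(k)]$ and in its analogue for $V_*$. With $c_1$ small, (\ref{holder}) gives
\begin{equation}\label{VV}
|V-V_*|\le\rho\sqrt d\quad\text{on }I.
\end{equation}
At the two ends of $I$ we also have $V_*-\max(0,Nt)\le CNd^{5/2}<\rho\sqrt d$, once $\rho$ is large. On $I$ define
\[
\chi(t)=\min_{k=0,1,2,\dots}\Big[k\,d(t)+\frac{\rho^2}{k+1}\Big].
\]
This function is concave with integer slopes, and $\rho\sqrt d\le\chi\le2\rho\sqrt d$. Set $\Psi=\max(0,Nt,V_*-\chi)$ on $I$ and $\Psi=\max(0,Nt)$ elsewhere. The two definitions agree near the ends of $I$. So $\Psi$ is convex and nonrandom, and has the form $\sum_{j=1}^N(t-X_j)_+$ with $\sum X_j=0$. We take $\mathcal Z=\{X_j\}$. Since $V\ge\max(0,Nt)$, Eq.~(\ref{VV}) shows that $U=V-\Psi$ is nonnegative everywhere and at most $3\rho\sqrt d$ on $I$.

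Choose $\delta$ with $v/2\le C_0\delta\le v$ so that the nodes run from $t_0=-2-\delta$ to $t_p=2+\delta$. For large $g$ we have $\delta\ge N^{-1/2}$, and interior nodes have $d(t_m)\ge2\delta$. By rigidity, each interval (\ref{flank}) contains at least $cN\delta\sqrt{d(t_m)}$ eigenvalues. The hypothesis of ($*$) therefore holds if $\rho\le cN\delta^2/6$, which allows $\rho$ to be a small fixed multiple of $g$. We obtain $\|\Gamma\|\le v$ and put $A=\Gamma/v$. This proves (III).

We add a remark on the scope of these results. The proof of (III) uses only concentration, rigidity and the central limit theorem for $\Tr H^2$. It applies unchanged to Hermitian Wigner matrices whose centred, unit-variance entry laws satisfy a logarithmic Sobolev inequality, provided $\varsigma^2=\operatorname{Var}(N|H_{12}|^2)>0$. The lower bound becomes $\operatorname{erfc}(g/4\varsigma)$, and the constants depend on the entry laws. The GUE pairs in (I) and (II) control only a short bulk interval, because (\ref{dil}) uses two further eigenvalues for each one that is prescribed. We have not determined the additive constant in (I) or the best exponent in (\ref{freeze}).

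To summarize, the Hermitian part alone forces the position-averaged number variance of $H+ivA$ to grow at the Dyson--Mehta rate beyond $1+N^2v^2$ mean spacings. Requiring $A$ to be a GUE matrix as well does not improve this bound by more than a constant. The scale $v\asymp N^{-1/2}$, which marks the crossover to Ginibre statistics for independent $H$ and $A$, is also the threshold at which a dependent $A$ can freeze the spectrum.

\end{document}
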